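# Asymptotic risk and efficiency of Bayesian prediction of Poisson processes for Gaussian kernel mixtures with compactly supported mixing measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Kullback–Leibler risk of Dirichlet process kernel mixtures, both for densities and for intensities of Poisson processes on the real line. The kernel is Gaussian with known variance, the base measure is Gaussian up to a log-Lipschitz factor, and the true mixing distribution $G$ has compact support. We define an effective dimension $d_n(G)$ from the Hankel determinants of $G$. With $n$ observations, the risk of the posterior mean is $d_n(G)/(2n)$ up to a relative error of order $\{\log(1+d_n(G))\}^{-1/2}$, uniformly over all $G$ on a bounded interval. This gives the exact first-order risk at every such $G$ with infinite support. A matching local minimax bound shows that the Bayes estimators and predictive densities are asymptotically efficient at each of these $G$, for prediction horizons at most proportional to the observation time. In particular, the minimax risk for densities with mixing distribution on a fixed interval is asymptotic to $\log n/(2n\log\log n)$, and the Dirichlet process mixture attains it.

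## 1. Prediction risk and the dimension of a model

In a regular model with $d$ parameters, a Bayesian predictive density based on $n$ observations has Kullback–Leibler risk asymptotic to $d/(2n)$. No procedure does better throughout a neighborhood of a parameter value. See Clarke and Barron (1990) for the cumulative form of the expansion. For $d$ independent Poisson counts observed for a time $s$, the corresponding values are $d/(2s)$ for estimation and $(d/2)\log(1+t/s)$ for prediction over a further time $t$. At a fixed interior parameter, shrinkage priors such as those of Komaki (2004) improve the terms of smaller order.

Now suppose that a Poisson process with intensity $s\lambda$ is observed and that an independent process with intensity $t\lambda$ is to be predicted. An estimate $\hat\lambda$ incurs the loss $\int\{\hat\lambda-\lambda+\lambda\log(\lambda/\hat\lambda)\}$. A predictive density incurs the Kullback–Leibler divergence from the law of the future process. We denote the two risks by $\mathrm{Est}_s(\lambda)$ and $\mathrm{Pred}_{s,t}(\lambda)$.

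Write $\lambda=wf$, where $f$ is a probability density. Komaki (2020) introduced the following improper priors $\pi_{\alpha,\gamma}$, where $\gamma<|\alpha|$. The density $f$ is a kernel mixture whose mixing distribution follows the Dirichlet process $\mathrm{Di}(\alpha)$, and $w$ is independent of $f$ with density $w^{|\alpha|-\gamma-1}$.

**Theorem 1** (Komaki, 2020, Theorems 3 and 5).

1. *Let $w$ and $f$ be independent under the prior, with $w$ either known or distributed as above. Suppose that the Kullback–Leibler risk of the posterior mean of $f$ from $n$ points grows at most polynomially in $n$. Then the Bayes procedures satisfy $\mathrm{Pred}_{s,t}(\lambda)=\int_s^{s+t}\mathrm{Est}_\tau(\lambda)\,d\tau$.*
2. *If $|\alpha|-1\le\gamma<|\alpha|$, the procedures based on $\pi_{\alpha,\gamma}$ are admissible on the nonparametric parameter spaces considered there.*

This theorem does not say how large the risks are, or what takes the place of $d$. For the Gaussian kernel, the order of the worst-case risk was found only recently.

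**Theorem 2** (Polyanskiy and Wu, 2021; Jia, Polyanskiy and Wu, 2023; Chen and Wu, 2026). *For Gaussian location mixtures with mixing distribution on a fixed bounded interval, the minimax risk from $n$ observations is of order $\log n/(n\log\log n)$ under both squared Hellinger loss and Kullback–Leibler loss.*

For Dirichlet process mixtures, the standard contraction bounds in squared Hellinger distance have the form $(\log n)^\kappa/n$ with $\kappa\ge2$ (Ghosal and van der Vaart, 2001; Ignatiadis and Kankanala, 2026). Ascolani (2026) describes the posterior of the mixing measure when the truth is a finite mixture.

We show that the formula $d/(2n)$, together with its local optimality, holds for Gaussian kernel mixtures with compactly supported mixing distribution. The number $d$ is replaced by an explicit quantity that depends on $n$ and on the true mixing distribution. It can grow like $\log n/\log\log n$, like $\sqrt{\log n}$, or more slowly. Whenever it diverges, a Dirichlet process with a fixed Gaussian base measure attains the local minimax risk, including the constant.

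The proof uses the recurrence coefficients of the orthogonal polynomials of the mixing distribution as coordinates. The data determine about $d$ of them. The prior is nearly flat in those coordinates, and the remaining coordinates contribute little to the risk.

Section 2 states the results. Section 3 evaluates the effective dimension in examples, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. Risk of nonparametric Bayesian procedures for nonhomogeneous Poisson processes

### 2.1. Gaussian kernel mixtures

Let $\varphi$ be the standard normal density and put $f_G(x)=\int\varphi(x-u)\,G(du)$. Let $\mathcal P_M$ be the set of probability measures on $[-M,M]$. In the proofs we take $M\ge1$, which loses no generality. We write
$$D(f,f')=\int f\log(f/f'),\qquad H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2.$$

Throughout the paper the base measure is $\alpha=\theta\bar\alpha$, where $\theta=|\alpha|>0$ and $\bar\alpha$ is a probability density of the form
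$$\bar\alpha(u)=\exp\{-u^2/(2\sigma^2)-W_0(u)\},\qquad W_0\text{ Lipschitz}.\tag{1}$$
Every normal density has this form. The letters $c,C$ denote positive constants depending only on $M$ and the prior.

Let $\hat f_n$ be the posterior mean of $f_G$ under $\mathrm{Di}(\alpha)$, given $n$ independent observations, and put
$$r_n(G)=\mathrm E_G\,D(f_G,\hat f_n).$$
If the Poisson process has $N$ points, the Bayes estimator based on $\pi_{\alpha,\gamma}$ is $s^{-1}(N+\theta-\gamma)\hat f_N$. The Pólya urn representation gives
$$\hat f_n(x)\ge\frac{\theta}{\theta+n}f_{\bar\alpha}(x)\ge\frac{c\,e^{-x^2}}{1+n},\qquad D(f_G,\hat f_n)\le C+\log(1+n)\quad(G\in\mathcal P_M).\tag{2}$$

### 2.2. Effective dimension

Let $h_k(G)$ be the minimum of $\int p^2\,dG$ over monic polynomials $p$ of degree $k$. Thus $h_0=1$ and $h_1$ is the variance of $G$. For real $n\ge1$, define
$$\omega_j(G)=\frac{h_{\lfloor j/2\rfloor}(G)}{\sqrt{j!}},\qquad d_n(G)=\#\{j\ge1:\ n\,\omega_j(G)^2\ge1\}.$$
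Roughly, $h_{\lfloor j/2\rfloor}$ is the scale on which the $j$th moment can vary once the lower moments are fixed, and $\sqrt{j!/n}$ is the accuracy with which that moment can be estimated.

For $G\in\mathcal P_M$ we have $h_k\le M^2h_{k-1}$. Hence
$$\omega_j\le M^j/\sqrt{j!},\qquad \omega_{j+l}\le\omega_jM^{2l}/\sqrt{l!}\le C\omega_j.\tag{3}$$
It follows that
$$1\le d_n\le(1+o(1))\frac{\log n}{\log\log n},\qquad d_n\le d_{4n}\le d_n+C.\tag{4}$$
Moreover, $d_n(G)\to\infty$ if and only if $G$ has infinite support.

### 2.3. The risk of the Bayes procedures

**Theorem 3.** *Assume (1). For all $n\ge1$ and $G\in\mathcal P_M$,*
$$\left|\frac{2n\,r_n(G)}{d_n(G)}-1\right|\le\frac{C}{\sqrt{\log(1+d_n(G))}}.$$
*In particular, $r_n(G)\sim d_n(G)/(2n)$ for every compactly supported $G$ with infinite support.*

**Theorem 4.** *Assume (1) and $\gamma<|\alpha|$. Let $\lambda=wf_G$ with $G\in\mathcal P_M$ and $sw\ge1$, and let $t>0$. The procedures based on $\pi_{\alpha,\gamma}$ satisfy*
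$$\mathrm{Est}_s(\lambda)=(1+\epsilon_1)\frac{d_{sw}(G)}{2s},\qquad \mathrm{Pred}_{s,t}(\lambda)=(1+\epsilon_2)\int_s^{s+t}\frac{d_{\tau w}(G)}{2\tau}\,d\tau,$$
*where $|\epsilon_1|,|\epsilon_2|\le C/\sqrt{\log(1+d_{sw}(G))}$.*

Both theorems are proved in Appendix A.

### 2.4. Efficiency

The next theorem shows that these risks cannot be improved to first order, even by a procedure that knows $w$ and a small neighborhood containing the true mixing distribution.

**Theorem 5.** *Assume (1) and $\gamma<|\alpha|$. Let $s,t,w$ and $G^\circ\in\mathcal P_M$ vary so that $t/s$ is bounded and $d:=d_n(G^\circ)\to\infty$, where $n=sw$. Let $\mathcal N$ be the set of $G$ that are supported within distance $1/d$ of the support of $G^\circ$ and satisfy $nH^2(f_G,f_{G^\circ})\le d\log d$. Then, with infima over all procedures,*
$$\inf\sup_{G\in\mathcal N}\mathrm{Est}_s(wf_G)\sim\frac d{2s},\qquad \inf\sup_{G\in\mathcal N}\mathrm{Pred}_{s,t}(wf_G)\sim\frac d2\log\Bigl(1+\frac ts\Bigr).$$
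*The procedures based on $\pi_{\alpha,\gamma}$ attain both values asymptotically. Likewise, the minimax Kullback–Leibler risk over $\mathcal N$ from $n$ independent observations is asymptotic to $d/(2n)$, and $\hat f_n$ attains it.*

**Corollary.** *Fix $M,w>0$ and let $t/s$ be bounded. Over $G\in\mathcal P_M$, the minimax risks for density estimation, intensity estimation and prediction are asymptotic to*
$$\frac{\log n}{2n\log\log n},\qquad\frac{\log s}{2s\log\log s},\qquad\frac{\log s}{2\log\log s}\log\Bigl(1+\frac ts\Bigr),$$
*respectively, as $n,s\to\infty$. Under (1), the Bayes procedures above attain these values, although they do not depend on $M$.*

Appendix A contains the proofs.

### 2.5. Jacobi coordinates and a quadratic problem

The proofs rest on three lemmas. Let $G$ have finite moments $m_j(G)$. Its monic orthogonal polynomials satisfy
$$p_i(u)=(u-a_i)p_{i-1}(u)-c_{i-1}p_{i-2}(u),\qquad h_k=c_1\cdots c_k.$$
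Put $b_i=\sqrt{c_i}$. The Jacobi matrix $J$ has diagonal $(a_i)$ and off-diagonal $(b_i)$, and $m_j=(J^j)_{11}$. If $G$ has exactly $k$ atoms, then $J$ is of order $k$, and we set $c_k$ and all later coefficients to zero. For $G\in\mathcal P_M$ we have $|a_i|,b_i\le M$.

**Lemma 1.** *Assume (1). For every $K$, the vector $(a_1,b_1,\dots,a_K,b_K)$ has under $\mathrm{Di}(\alpha)$ a density*
$$e^{\Psi(a,b)}\prod_{i=1}^Ke^{-a_i^2/(2\sigma^2)}\,b_i^{2\theta-1}e^{-b_i^2/\sigma^2},$$
*where $\Psi$ is Lipschitz for the $\ell^1$ norm, with a constant independent of $K$.*

Nakano, Trinh and Trinh (2026) identified the limiting spectral measures of the classical beta ensembles at high temperature as Dirichlet processes with special base measures. Lemma 1 builds on that idea. To reach the base measures (1), we reweight the tridiagonal model by a trace, a device familiar from Krishnapur, Rider and Virág (2016).

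By Lemma 1, the conditional density of one coefficient given all the others is
$$e^{-a^2/(2\sigma^2)+O(1+|a|)}\quad\text{or}\quad b^{2\theta-1}e^{-b^2/\sigma^2+O(1+b)},\tag{5}$$
uniformly in the conditioning values.

Let $F_i(z)$ be the formal moment series of the matrix obtained from $J$ by deleting its first $i$ rows and columns. Then $F_0=\sum_jm_jz^j$ and
$$1/F_{i-1}=1-a_iz-c_iz^2F_i.\tag{6}$$
Write $[z^l]F_i$ for the coefficient of $z^l$. Suppose that the Jacobi coefficients with indices in $(i,i+l]$ are bounded by $\varrho$. Let $F_i'$ come from coefficients that obey the same bound and differ by at most $\delta$. Operator norm estimates give
$$|[z^l]F_i|\le(3\varrho)^l,\qquad|[z^l](F_i-F_i')|\le3\delta l(3\varrho)^{l-1}.\tag{7}$$

Fix an integer $K$. For a series $X=\sum X_lz^l$ and $0\le j\le K$, put
$$\|X\|_j=\sum_{l=0}^{K-j}|X_l|\sqrt{j!/(j+l)!}.$$
These seminorms are submultiplicative and decrease in $j$. They also satisfy $\|z^lX\|_j=\sqrt{j!/(j+l)!}\,\|X\|_{j+l}$.

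From now on, $G^\circ\in\mathcal P_M$ is the true distribution and $f^\circ=f_{G^\circ}$. A circle marks its coefficients and series, while $h_j$ and $\omega_j$ without an argument refer to $G^\circ$.

Let $2\le2k\le K$ and $h_{k-1}>0$, and put $L=2k-1$. The *head* of $G$ is the vector $\xi\in\mathbb R^L$ given by
$$\xi_{2i-1}=\omega_{2i-1}(a_i-a_i^\circ),\qquad\xi_{2i}=\omega_{2i}(c_i/c_i^\circ-1).$$
The *tail* is $\vartheta=(b_k,a_{k+1},b_{k+1},\dots,a_K,b_K)$. It enters through
$$T=\zeta F_k-\omega_{2k}F_k^\circ,\qquad\zeta=h_{k-1}c_k/\sqrt{(2k)!}.$$
Put $|\xi|_1=\sum_j|\xi_j|$ and $|G|=|\xi|_1+\|T\|_{2k}$. With $\Pi_i=\prod_{j<i}(F_j^\circ)^2$, define
$$V_{2i-1}=\sqrt{(2i-1)!}\,z^{2i-1}\Pi_i,\qquad V_{2i}=\sqrt{(2i)!}\,z^{2i}\Pi_iF_i^\circ,\qquad V_*=\sqrt{(2k)!}\,z^{2k}\Pi_k.$$

**Lemma 2.** *There is $\Lambda=e^{C\sqrt k}$ with $\|\Pi_k\|_{2k}\le\Lambda$ and the following property. If $\|F_0-F_0^\circ\|_0$ or $|G|$ is at most $\omega_L/\Lambda^2$, then*
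$$\Lambda^{-1}|G|\le\|F_0-F_0^\circ\|_0\le\Lambda|G|,\qquad\Bigl\|F_0-F_0^\circ-\sum_{j\le L}\xi_jV_j-V_*T\Bigr\|_0\le\frac{\Lambda|G|^2}{\omega_L}.$$

We pass from moments to densities through the Hermite polynomials $\mathrm{He}_j$, as in Wu and Yang (2020). Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(f^\circ)$. Put
$$e_j=\frac{\varphi\,\mathrm{He}_j}{f^\circ\sqrt{j!}},\qquad g(X)=\sqrt n\sum_{j=1}^K\frac{X_j}{\sqrt{j!}}e_j,\qquad g_G=g(F_0-F_0^\circ),$$
and let $\mathcal H$ be the span of $e_1,\dots,e_K$. For $|u|\le M$,
$$\int\frac{\mathrm{He}_j(x)^2}{j!}\varphi(x-u)\,dx=\sum_i\binom ji\frac{u^{2i}}{i!}\le e^{2M\sqrt j}.$$
Jensen's inequality gives $\varphi^2/f^\circ\le e^{M^2}\varphi(\cdot+m_1(G^\circ))$, and orthogonality gives $\langle g(X),\mathrm{He}_j\rangle=\sqrt nX_j$. Therefore
$$\|e_j\|\le e^{C\sqrt j},\qquad\sqrt n|X_j|/\sqrt{j!}\le e^{C\sqrt j}\|g(X)\|\qquad(1\le j\le K).\tag{8}$$

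Let $\ell=\log n$ and $I=[-4\sqrt\ell,4\sqrt\ell]$. For $v\in\mathcal H$, write $\tilde v=v1_I-\int_Ivf^\circ$. All asymptotic statements below are uniform in $G^\circ\in\mathcal P_M$.

**Lemma 3.** *Assume (1). There are even integers $K=o(\ell)$ with $\ell^{K/3}\le n^{-21}\sqrt{K!}$ such that the following hold for large $n$ and the convex set*
$$\mathcal G=\{G:\ m_K(G)\le n^{-20}\sqrt{K!},\ \|g_G\|\le\ell^3\}.$$

*(a) Every unit vector $v\in\mathcal H$ satisfies $\sup_I|v|\le n^{o(1)}$ and $\int_{I^c}(1+v^2)f^\circ\le n^{-7}$. For $G\in\mathcal G$,*
$$f_G/f^\circ=1+g_G/\sqrt n+O(n^{-11})\ \text{ on }I,\qquad\int_{I^c}f_G=O(n^{-7}),$$
*and $4nH^2(f_G,f^\circ)=\|g_G\|^2+o(1)$. If $m_K(G)\le n^{-20}\sqrt{K!}$ and $nH^2(f_G,f^\circ)\le\ell^4$, then $G\in\mathcal G$.*

*(b) For a sample $x_1,\dots,x_n$ from $f^\circ$, define $Z\in\mathcal H$ by $\langle Z,v\rangle=n^{-1/2}\sum_i\tilde v(x_i)$. Let $g^*$ be the mean of $g_G$ under*
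$$P^*(dG)\propto1_{\mathcal G}(G)\exp\{\langle Z,g_G\rangle-\|g_G\|^2/2\}\,\mathrm{Di}(\alpha)(dG).$$
*Then $n\,r_n(G^\circ)=\frac12\mathrm E\|g^*\|^2+o(1)$.*

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

## 3. Evaluation of the effective dimension

If $G$ has at least $k$ support points, then
$$h_k(G)=\det(m_{i+j})_{i,j=0}^k\big/\det(m_{i+j})_{i,j=0}^{k-1}.$$
The integral in Theorem 4 equals
$$\frac12\sum_{j\ge1}\bigl\{\log^+\bigl((s+t)w\,\omega_j(G)^2\bigr)-\log^+\bigl(sw\,\omega_j(G)^2\bigr)\bigr\}.$$
The leading terms of the risks can therefore be computed from the moments of $G$, without posterior simulation.

**Example 1.** Suppose that $G\in\mathcal P_M$ dominates a positive multiple of Lebesgue measure on some interval. Comparison with the Legendre polynomials gives $\log h_k=O(k)$. Hence $d_n\sim\log n/\log\log n$, and $G$ is asymptotically least favorable.

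**Example 2.** Let $G=(1-q)\sum_{i\ge0}q^i\delta_{q^i}$ with $0<q<1$. Its moments are $(1-q)/(1-q^{j+1})$. Cauchy's determinant formula gives
$$h_k=\frac{1-q}{1-q^{2k+1}}\prod_{i<k}\frac{q(q^i-q^k)^2}{(1-q^{i+k+1})^2}\asymp q^{k^2}.$$
Consequently,
$$r_n(G)\sim\frac1n\sqrt{\frac{\log n}{2\log(1/q)}}.$$

**Example 3.** If $G\in\mathcal P_M$ has $k$ atoms, then $d_n\le2k-1$, with equality for large $n$. Theorem 3 gives $r_n(G)\le Ck/n$ without any separation condition on the atoms or lower bound on their weights. For fixed $k$, it does not identify the constant.

## 4. Discussion and Conclusion

For Gaussian kernel mixtures with compactly supported mixing distribution, $d_n(G)$ plays the role of the number of parameters. When it diverges, it determines both the risk of the Dirichlet process mixture and the local minimax risk. The choices of $\alpha$ within (1) and of $\gamma$ affect only terms of smaller order. One may therefore take $\gamma$ in the admissible range of Theorem 1 without losing first-order efficiency.

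We do not claim that the relative error in Theorem 3 is sharp. A second-order expansion would be needed to compare different base measures.

The argument uses the three-term recurrence, so it is confined to one dimension. It also needs the true Jacobi coefficients to be bounded. Multivariate kernels, unknown bandwidths and mixing distributions with unbounded support are not covered.

## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36**, 453–471.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* **43**, 5830–5847.

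Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**, 1233–1263.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Ignatiadis, N. and Kankanala, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

Komaki, F. (2004). Simultaneous prediction of independent Poisson observables. *Ann. Statist.* **32**, 1744–1769.

Komaki, F. (2020). Shrinkage priors for nonparametric Bayesian prediction of nonhomogeneous Poisson processes. arXiv preprint.

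Krishnapur, M., Rider, B. and Virág, B. (2016). Universality of the stochastic Airy operator. *Comm. Pure Appl. Math.* **69**, 145–199.

Nakano, F., Trinh, H. D. and Trinh, K. D. (2026). The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes. arXiv:2601.13674.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19**, 1297–1318.

## Appendix A. Proofs of Theorems and Lemmas

### Proof of Lemma 1

We use the following theorem of Dumitriu and Edelman (2002). Let a Jacobi matrix $J$ of order $N$ have independent entries, with $a_i\sim\mathrm N(0,\sigma^2)$ and with $b_i^2$ gamma distributed with shape $\theta(1-i/N)$ and scale $\sigma^2$. Let $G_N$ be its spectral measure at the first coordinate vector. The weights of $G_N$ have the Dirichlet$(\theta/N,\dots,\theta/N)$ distribution. They are independent of the atoms $u_1,\dots,u_N$, whose joint density is proportional to
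$$\prod_{i<j}|u_i-u_j|^{2\theta/N}\prod_ie^{-u_i^2/(2\sigma^2)}.$$

Put $U(u)=\int\log|u-v|\,\bar\alpha(v)\,dv$. Since $\bar\alpha$ is Lipschitz and integrable, the derivative
$$U'(u)=\int_0^\infty\{\bar\alpha(u-v)-\bar\alpha(u+v)\}\frac{dv}v$$
is bounded. Hence $W=W_0+2\theta U$ is Lipschitz. Reweight the law of $J$ by $\exp\{-\operatorname{tr}W(J)\}$.

The weights are unaffected. The atoms now have density proportional to $e^Y$ with respect to $\bar\alpha^{\otimes N}$, where
$$Y=\frac\theta N\sum_{i\ne j}\log|u_i-u_j|-2\theta\sum_iU(u_i)+\theta N\int U\bar\alpha.$$
The mean of $Y$ under $\bar\alpha^{\otimes N}$ is $-\theta\int U\bar\alpha$. By Jensen's inequality, the normalizing constant is bounded below.

To bound $Y$ above, consider the kernel
$$\tfrac12\log(u^2+\delta^2)=\log\delta+\int_0^\infty(1-\cos uv)e^{-\delta v}\frac{dv}v.$$
It is conditionally negative definite, and it exceeds $\log|u|$ by a function with integral $\pi\delta$. Apply negative definiteness to $N^{-1}\sum_i\delta_{u_i}-\bar\alpha$. This gives
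$$Y\le\theta\log(1/\delta)+2\theta N\pi\delta\sup\bar\alpha.$$
With $\delta=1/N$, the density of the atoms with respect to $\bar\alpha^{\otimes N}$ is at most $CN^\theta$. Hoeffding's inequality then shows that their empirical measure converges weakly to $\bar\alpha$ in probability.

Given the atoms, $G_N$ is a Dirichlet process with base measure $(\theta/N)\sum_i\delta_{u_i}$. The Dirichlet process is weakly continuous in its base measure (Ghosal and van der Vaart, 2017, Chapter 4). Thus $G_N$ converges in law to $\mathrm{Di}(\alpha)$.

By Lidskii's inequality, $\operatorname{tr}W(J)$ is Lipschitz for the trace norm. It is therefore Lipschitz for the $\ell^1$ norm of $(a,b)$, with constant $2\operatorname{Lip}(W)$. Integrating out the later coefficients preserves this bound on the logarithm of the weight. The first $2K$ coefficients thus have their original product density multiplied by $e^{\Psi_N}$, with $\Psi_N$ uniformly Lipschitz.

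Normalization bounds $\Psi_N(0)$. Along a subsequence, these densities therefore converge in $L^1$ to a density of the asserted form.

This holds for every $K$, so every moment of $G_N$ is tight. Tightness of the higher moments and weak convergence imply that the moments converge jointly in law to those of $\mathrm{Di}(\alpha)$. The Jacobi coefficients are continuous functions of the moments at measures with infinite support. This identifies the limit. ∎

### Proof of Lemma 2

By (6) and (7), both $\|F_i^\circ-1\|_{2i}$ and $\|1/F_i^\circ-1\|_{2i}$ are at most $\kappa_i-1$, where $\kappa_i=1+C/\sqrt{i+1}$. Note that $\prod_{i\le k}\kappa_i\le e^{C\sqrt k}$, which gives the bound on $\Pi_k$.

Put $\delta_i=\|F_i-F_i^\circ\|_{2i}$ and
$$\Delta_i=1/F_{i-1}^\circ-1/F_{i-1}=(a_i-a_i^\circ)z+z^2(c_iF_i-c_i^\circ F_i^\circ),\qquad\nu_i=\|\Delta_i\|_{2i-2}.$$
Since $F_{i-1}-F_{i-1}^\circ=F_{i-1}F_{i-1}^\circ\Delta_i$, we have
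$$\delta_{i-1}\le\kappa_{i-1}(\kappa_{i-1}+\delta_{i-1})\nu_i,\qquad\nu_i\le\kappa_{i-1}(\kappa_{i-1}+\nu_i)\delta_{i-1}.\tag{9}$$
Separating the first two coefficients of $\Delta_i$ gives, for $i<k$,
$$\omega_{2i-2}\nu_i=|\xi_{2i-1}|+|\xi_{2i}|+\bigl\|\xi_{2i}(F_i^\circ-1)+(\omega_{2i}+\xi_{2i})(F_i-F_i^\circ)\bigr\|_{2i}.\tag{10}$$
For $i=k$ we have $\omega_{2k-2}\nu_k=|\xi_L|+\|T\|_{2k}$.

Define
$$\Sigma_i=\sum_{j\le2i}|\xi_j|+\omega_{2i}\delta_i\quad(0\le i<k),\qquad\Sigma_k=|G|.$$
By (9), if one of $\delta_{i-1},\nu_i$ is at most $c/k$, the two agree within a factor $e^{C/\sqrt i}$. If $|\xi_{2i}|\le\omega_{2i}/(2k)$, then (10) agrees within such a factor with $|\xi_{2i-1}|+|\xi_{2i}|+\omega_{2i}\delta_i$. Both of these expressions dominate $|\xi_{2i}|$. Also, $\omega_j\ge c\omega_L$ for $j\le L$, by (3).

It follows that $\Sigma_{i-1}$ and $\Sigma_i$ agree within a factor $e^{C/\sqrt i}$ whenever one of them is at most $c\omega_L/k$. Now use induction upward from $\Sigma_0=\|F_0-F_0^\circ\|_0$, or downward from $\Sigma_k$. For a sufficiently large constant in $\Lambda$, this proves the first assertion and shows that
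$$\delta_i\le\min\{1/k,\ e^{C\sqrt k}|G|/\omega_L\}\qquad(i<k).\tag{11}$$

Next, write $c_iF_i-c_i^\circ F_i^\circ=(c_i-c_i^\circ)F_i+c_i^\circ(F_i-F_i^\circ)$ and iterate. We obtain the exact identity
$$F_0-F_0^\circ=\sum_{j\le L}\xi_jV_j^G+V_*^GT.\tag{12}$$
Here $V^G$ is defined like $V$, with $\Pi_i$ replaced by $\prod_{j<i}F_jF_j^\circ$ and the extra factor $F_i^\circ$ in $V_{2i}$ replaced by $F_i$. Telescoping the products gives
$$\|V_j^G-V_j\|_0\le e^{C\sqrt k}\sum_{i<k}\delta_i,\qquad\|(V_*^G-V_*)T\|_0\le e^{C\sqrt k}\|T\|_{2k}\sum_{i<k}\delta_i.$$
The second assertion follows from (11). ∎

### Proof of Theorem 3

By (2) and (4), we may assume that $n$ is large. Put $d=d_n(G^\circ)$. By Lemma 3, it suffices to prove
$$\bigl|\mathrm E\|g^*\|^2-d\bigr|\le Cd/\sqrt{\log(1+d)}.\tag{13}$$

Lemma 3(a) and Taylor's formula give
$$\mathrm Ee^{\langle Z,v\rangle}\le2e^{\|v\|^2/2}\qquad(\|v\|\le n^{1/10}).\tag{14}$$
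Let $Z_S$ denote the projection of $Z$ on a subspace $S$ of $\mathcal H$. By Lemma 3(a), $\mathrm E\|Z_S\|^2=\dim S+o(1)$ and $\|Z\|\le n$. A $1/2$-net of the unit sphere of $S$ gives
$$\mathrm P(\|Z_S\|>y)\le2\cdot5^{\dim S}e^{-y^2/8}\qquad(y\le n^{1/10}).\tag{15}$$

We choose large constants $A_0,A_1,\dots,A_5$ in this order. Until the end of the proof, $c$ and $C$ may depend on the constants already chosen, but not on $A_5$.

Put $R_0=\sqrt{d+A_5}$. The *levels* are $R=R_0,2R_0,4R_0,\dots$, ending with the first one for which $R^2\ge K$. By (3) and the choice of $K$, we have $d<K$ and $K\ge\ell^{2/3}$. Every level satisfies $e^{CR}=n^{o(1)}$.

Call a coefficient sequence, or a tail, *$R$-bounded* if its entries satisfy $|a_i|,b_i\le R+i^{1/4}$ for $i\le K$. Define
$$\mathcal A_R=\{G\in\mathcal G:\ G\text{ is }R\text{-bounded},\ \sqrt n\|F_0-F_0^\circ\|_0\le e^{A_1R}\}.$$
At the last level we drop $R$-boundedness, here and in the sets $\mathcal B$ and $\mathcal T$ below. By (8), the last set $\mathcal A_R$ equals $\mathcal G$.

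*Step 1. Linearization at level $R$.* Let $k$ be the largest integer with $\sqrt n\,\omega_{2k-1}\ge e^{A_2R}$, and put $L=2k-1$. By (3),
$$d-R-2\le L\le d,\qquad\sqrt n\,\omega_{2k}\le\tfrac12e^{2A_2R},\qquad\Lambda\le e^{CR}.\tag{16}$$
Let $\mathcal B$ be the set of $R$-bounded $G$ with $\sqrt n|G|\le\Lambda e^{A_1R}$. Let $\mathcal T$ be the set of $R$-bounded tails with $\sqrt n\|T\|_{2k}\le\Lambda e^{A_1R}$.

For $A_2$ large, Lemma 2 shows that $\mathcal A_R\subset\mathcal B$. On $\mathcal B$ we have $|\xi_j|/\omega_j\le e^{-R}$, and the remainder in Lemma 2 has norm at most $e^{-A_2R/2}/\sqrt n$. The constant term of $T$ is $\zeta-\omega_{2k}$, so $\sqrt n\,\zeta\le e^{2A_2R}$ on $\mathcal T$.

Call a series $X$ without constant term *regular* if
$$\sqrt n|X_j|/\sqrt{j!}\le e^{-j}\qquad(A_0R^2<j\le K).$$
We claim that on $\mathcal B$ the series $F_0-F_0^\circ$, $\sum\xi_jV_j$, $V_*T$ and the remainder are all regular. At the last level the claim is vacuous.

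At the other levels, by (12), each of the first three series is a sum of at most $L+2$ terms. Each term consists of a scalar bounded by $e^{R^2}/\sqrt n$, a factor $\sqrt{i!}\,z^i$ with $i\le2k$, and at most $i+1$ series $F_m$ or $F_m^\circ$. Let $j>A_0R^2$ and $l=j-i\ge j/2$. By (7), the contribution of one term to $\sqrt n|X_j|/\sqrt{j!}$ is at most
$$e^{R^2}\,2^j\,\frac{\{3(R+j^{1/4})\}^l}{\sqrt{l!}}\le e^{R^2}\,2^j\,(72e/\sqrt{A_0})^{j/4}.$$
This proves the claim with an absolute constant $A_0$. The same bound applies if some coefficients of $T$ are deleted.

For regular $X$, let $g^+(X)$ be the part of $g(X)$ with $j>A_0R^2$. By (8), $\|g^+(X)\|\le e^{-R^2}$ and
$$e^{-CR}\bigl(\sqrt n\|X\|_0-e^{-R^2}\bigr)\le\|g(X)\|\le e^{CR}\sqrt n\|X\|_0+e^{-R^2}.\tag{17}$$
The constant in (17) does not depend on $A_1$. For $A_1$ large, we conclude that
$$G\in\mathcal A_R,\quad\sqrt n\|F_0-F_0^\circ\|_0>e^{A_1R/2}\quad\Longrightarrow\quad\|g_G\|\ge e^R.\tag{18}$$

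Put $v=g(\sum\xi_jV_j)$ and $q=g(V_*T)$. The vector $v$ depends linearly on the head, and $q$ depends only on the tail.

Taking $T=0$ and letting $\xi\to0$ in Lemma 2 gives $\|\sum\xi_jV_j\|_0\ge|\xi|_1/\Lambda$. Apply (17) with $\sqrt n|\xi|_1=1$ and use homogeneity. This yields
$$\|v\|\ge e^{-CR}\sqrt n|\xi|_1,\tag{19}$$
again with $C$ independent of $A_1$. Hence $v$ ranges over a space $S$ of dimension $L$. Moreover, $\|v\|\le R^2$ implies $\sqrt n|\xi|_1\le e^{A_1R}/2$.

Decompose $q=q_S+q_\perp$ orthogonally with respect to $S$, and put $y=v+q_S$. By (17), on $\mathcal B$,
$$\|g_G\|,\ \|q\|\le e^{(A_1+C)R},\qquad\|g_G-y-q_\perp\|\le e^{-A_2R/3}\le e^{-R}.\tag{20}$$

Let $\Omega_R$ be the event on which both of the following hold:

- the projection of $Z$ on $S+\operatorname{span}(e_j:j\le\min(A_0R^2,K))$ has norm at most $CR$;
- $|\langle Z,e_j\rangle|\le j\|e_j\|$ for $A_0R^2<j\le K$.

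By (15), $\mathrm P(\Omega_R^c)\le Ce^{-R^2}$. On $\Omega_R$, every regular $X$ satisfies $|\langle Z,g^+(X)\rangle|\le e^{-R^2}$. Therefore
$$|\langle Z,g(X)+v'\rangle|\le CR\bigl(\|g(X)+v'\|+e^{-R^2}\bigr)\qquad(v'\in S).\tag{21}$$
Combining (20) and (21), on $\Omega_R$ and for $G\in\mathcal B$,
$$\langle Z,g_G\rangle-\tfrac12\|g_G\|^2=\tfrac12\|Z_S\|^2-\tfrac12\|y-Z_S\|^2+\langle Z,q_\perp\rangle-\tfrac12\|q_\perp\|^2+O(1).\tag{22}$$

*Step 2. The prior at level $R$.* Let $Q$ be the conditional prior of the tail given $\xi=0$, defined by the density in Lemma 1. On $\mathcal B$ we have $\sum_j|\xi_j|/\omega_j\le R^2e^{-R}$. The prior law of $(v,\vartheta)$ on $\mathcal B$ therefore lies between $c$ and $C$ times $p_0\,dv\,Q(d\vartheta)$, for some number $p_0>0$.

Define $\beta$ by $\beta^2=e^{2A_2R}\sqrt{(2k)!}/(\sqrt n\,h_{k-1})$, and put $\beta_1=\min(\beta,1)$. Then $b_k^\circ\le\beta$, and $b_k\le\beta$ on $\mathcal T$. Let $Q'$ be the restriction of $\beta_1^{-2\theta}Q$ to $\mathcal T$. By (5) and a union bound,
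$$Q'(\mathcal T)\le C,\qquad Q'(\vartheta\text{ is not }R'\text{-bounded})\le Ce^{-cR'^2}\quad(R'\ge1).\tag{23}$$
For the second bound, note that $b_k$ itself can violate $R'$-boundedness only when $\beta_1=1$.

Put $\chi=R^2/\log R$, $m=\lceil A_3R/\log R\rceil$ and $\delta=e^{-A_3R/8}$. Let $\mathcal T_0$ consist of the tails with the following properties:

- $b_k^\circ\le b_k\le b_k^\circ+\delta\beta_1$;
- $a_i,b_i$ are within $\delta$ of $a_i^\circ,b_i^\circ$ for $k<i\le k+m$;
- $|a_i|,b_i\le(i-k)^{1/4}$ for the remaining indices.

For these tails, (7) gives
$$\|F_k-F_k^\circ\|_{2k}\le C\delta+2\sum_{l>m}\frac{(3l^{1/4})^l}{\sqrt{l!}}\le C\delta+m^{-m/5}\le C\delta.$$
Also $|c_k-c_k^\circ|\le3\delta\beta^2$. Hence $\sqrt n\|T\|_{2k}\le C\delta e^{2A_2R}$. For $A_3$ large, $\mathcal T_0\subset\mathcal T$ and $\|q\|\le1$ on $\mathcal T_0$.

Since $b_k^\circ\le M\beta_1$, (5) shows that the condition on $b_k$ has conditional probability at least $c\delta^C\beta_1^{2\theta}$. Each of the next $2m$ conditions has conditional probability at least $c\delta^C$. The product of the lower bounds for the remaining conditions is at least $1/2$. Therefore
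$$Q'(\mathcal T_0)\ge e^{-C\chi}.\tag{24}$$

*Step 3. Comparison with a normal distribution.* Work on $\Omega_R$. Suppose that $\vartheta\in\mathcal T_0$ and $\|y-Z_S\|\le2\sqrt L$. Then $\|v\|\le CR$, so $G\in\mathcal B$. Also $G\in\mathcal G$, because $\|g_G\|\le CR$ and $m_K(G)\le(3K^{1/4})^K\le\ell^{K/3}$.

By (22) and (24), the normalizing constant of $P^*$ is therefore at least
$$e^{-C\chi}\,p_0\,\beta_1^{2\theta}(2\pi)^{L/2}e^{\|Z_S\|^2/2}.$$
Let $\mathrm N_S$ be the normal distribution on $S$ with mean $Z_S$ and identity covariance. Applying (22) to the numerator, we obtain, for every nonnegative function $\Xi$,
$$\int_{\mathcal A_R}\Xi(y,\vartheta)\,dP^*\le e^{C\chi}\iint\Xi(y,\vartheta)\,e^{\langle Z,q_\perp\rangle-\|q_\perp\|^2/2}\,\mathrm N_S(dy)\,Q'(d\vartheta).\tag{25}$$

*Step 4. The outer levels.* Let $R\ge2R_0$ and $G\in\mathcal A_R\setminus\mathcal A_{R/2}$. The head coefficients are bounded by $2M$. By (18), either the tail is not $R/2$-bounded or $\|g_G\|\ge e^R$.

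By (14), (23) and (25), the first alternative has expected $P^*$-mass at most $Ce^{C\chi-cR^2}$ on $\Omega_R$.

In the second alternative, $\|y\|$ or $\|q_\perp\|$ exceeds $e^R/3$. The former event has $\mathrm N_S$-probability at most $\exp(-e^R)$. In the latter case, (21) bounds the exponential factor in the integrand of (25) by $\exp(-e^R)$.

Since $\chi/R^2=1/\log R$ is small, we conclude that
$$\mathrm EP^*(\mathcal A_R\setminus\mathcal A_{R/2})\le Ce^{-cR^2}.\tag{26}$$
On this set $\|g_G\|\le e^{CR}$.

*Step 5. The first level.* If $d\le A_5$, then (20) and (26) bound $\mathrm E\|g^*\|^2$ by a constant, and (13) follows. Assume $d>A_5$ and take $R=R_0$. Then $R^2\le2d$ and $L\ge R^2/4$.

Put $R'=A_4\sqrt\chi$. Let $\mathcal A'$ be the subset of $\mathcal A_R$ on which the tail is $R'$-bounded. By (14), (23) and (25), for $A_4$ large,
$$\mathrm EP^*(\mathcal A_R\setminus\mathcal A')\le Ce^{-\chi}.\tag{27}$$

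On $\mathcal A'$, the $l$th term of $\|F_k\|_{2k}$ is at most
$$\Bigl\{\frac{9e\,(R'+(k+l)^{1/4})^2}{2k+l}\Bigr\}^{l/2}\le e^{-l},$$
and the same bound holds for $F_k^\circ$. Let $T''$ be the part of $T$ of degree at least $R^{3/2}$, and put $q''=g(V_*T'')$. Then $\sqrt n\|T''\|_{2k}\le C\exp(2A_2R-R^{3/2})$. By (17), $\|q''\|\le1/R$.

The vector $q-q''$ lies in a fixed space of dimension at most $R^{3/2}+1$. Let $S'$ be the projection of that space on $S^\perp$. By (21), on $\Omega_R$,
$$\langle Z,q_\perp\rangle-\tfrac12\|q_\perp\|^2\le C(1+\|Z_{S'}\|^2)-\tfrac14\|q_\perp\|^2.\tag{28}$$

Define
$$\Omega'=\Omega_R\cap\{\|Z_{S'}\|^2\le\chi\}\cap\{P^*(\mathcal A')\ge1/2\}.$$
By (15), (26) and (27), its complement has probability at most $Ce^{-c\chi}$. On $\Omega'$, (25) and (28) give, for every $u\in\mathcal H$,
$$\int e^{\langle u,\,y+q_\perp-Z_S\rangle}\,dP^*(\cdot\mid\mathcal A')\le e^{C\chi+\|u\|^2}.$$
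Apply Jensen's inequality with $u$ equal to half the conditional mean of $y+q_\perp-Z_S$. Together with (20), this shows that the mean $g'$ of $g_G$ under $P^*(\cdot\mid\mathcal A')$ satisfies $\|g'-Z_S\|^2\le C\chi$ on $\Omega'$.

On $\Omega'$ we also have
$$\|g^*-g'\|^2\le2\int_{\mathcal G\setminus\mathcal A'}(\|g_G\|^2+e^{CR})\,dP^*.$$
The expectation of the right side is bounded, by (26) and (27).

Off $\Omega'$, use $\|g^*\|^2\le e^{CR}+\int_{\mathcal G\setminus\mathcal A_R}\|g_G\|^2dP^*$ and the bound $\mathrm E\|Z_S\|^4\le CR^4$, which follows from (15) and $\|Z\|\le n$. This event also makes a bounded contribution. Altogether,
$$\mathrm E\|g^*-Z_S\|^2\le C\chi.$$
Since $\mathrm E\|Z_S\|^2=L+o(1)$, the Cauchy–Schwarz inequality gives
$$\bigl|\mathrm E\|g^*\|^2-L\bigr|\le CR^2/\sqrt{\log R}.$$
With (16), this proves (13). ∎

### Proof of Theorem 4

Put $\Phi(r)=r-1-\log r$, $a=\theta-\gamma$ and $m=sw$. Let $N$ be Poisson with mean $m$. Then
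$$s\,\mathrm{Est}_s(\lambda)=m\,\mathrm E\,\Phi\bigl((N+a)/m\bigr)+m\,\mathrm E\,r_N(G).$$
Since $\Phi(r)\le(r-1)^2/r$, the first term is at most
$$\{\mathrm E(N+a-m)^4\,\mathrm E(N+a)^{-2}\}^{1/2}\le C.$$

By (2), the event $N\notin[m/2,2m]$ contributes $O(1)$ to the second term. On its complement, $d_N=d_m+O(1)$ by (4). Also,
$$\mathrm E[m/N;\ m/2\le N\le2m]=1+O(m^{-1/2}).$$
Theorem 3 now gives the formula for $\mathrm{Est}_s$.

By (2), Theorem 1(1) applies. The formula for $\mathrm{Pred}_{s,t}$ follows by integration, because $d_{\tau w}$ is nondecreasing in $\tau$. ∎

### Proof of Theorem 5

We use Step 1 of the proof of Theorem 3 at level $R=R_0$. Its deterministic statements, and Lemma 3(a), do not require $n$ to be an integer.

*Upper bound.* Let $G\in\mathcal N$. Then $G\in\mathcal P_{M+1}$. By Lemma 3(a), $G\in\mathcal G$ and $\|g_G\|^2\le4d\log d+1$. The coefficients of $G$ are bounded by $M+1$, so (18), applied from the last level downward, gives $G\in\mathcal A_{R_0}$.

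Consequently, $\omega_L(G)\asymp\omega_L$ and $\sqrt n\,\omega_{2k}(G)\le Ce^{2A_2R}$. By (3) and (16), $d_n(G)=d+O(\sqrt d)$. Theorems 3 and 4, together with (4), give the upper bounds.

*Lower bound.* Take orthonormal coordinates on $S$. Give $v$ the prior density proportional to $\prod_i\cos^2\{\pi v_i/(2\sqrt{\log d})\}$ on the cube $|v_i|\le\sqrt{\log d}$. Let $G_v$ have the head corresponding to $v$, with all its other Jacobi coefficients equal to those of $G^\circ$.

By (19), $G_v\in\mathcal B$. Its Jacobi matrix differs from that of $G^\circ$ by at most $Ce^{-R}\le1/d$ in operator norm. By (20), $\|g_{G_v}-v\|\le e^{-R}$. Hence $G_v\in\mathcal G\cap\mathcal N$.

Consider a sample of size $n'$, where $n'\ge n/2$ and $n'/n$ is bounded. The Bayes estimator for this prior is $f_{\hat G}$, where $\hat G\in\mathcal G$ is the posterior mean of $G_v$. Let $\hat v$ be the posterior mean of $v$. Lemma 3(a) gives
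$$nD(f_{G_v},f_{\hat G})\ge n\int_If_{G_v}\Phi(f_{\hat G}/f_{G_v})=\tfrac12\|v-\hat v\|^2+o(1).$$

The density $f_v=f^\circ(1+\tilde v/\sqrt n)$ satisfies $\sqrt nH(f_v,f_{G_v})\le C(e^{-R}+n^{-1})$. Since $\|v-\hat v\|^2\le4d\log d$, replacing the sampling density $f_{G_v}$ by $f_v$ changes $\mathrm E\|v-\hat v\|^2$ by $o(1)$.

In the linear family $f_v$, the Fisher information of the sample for each coordinate is at most $(1+o(1))n'/n$. The prior information for each coordinate is $\pi^2/\log d$. By the van Trees inequality (Gill and Levit, 1995), the Bayes mean squared error of a coordinate is at least the reciprocal of the sum of these two numbers. Since $L\sim d$, the Bayes risk is at least
$$(1-o(1))\,d/(2n').$$
Taking $n'=n$ proves the assertion for density estimation.

For the Poisson process, use the same prior with $w$ known. Averaging over the number of points shows that the Bayes estimation risk at time $\tau\in[s,s+t]$ is at least $(1-o(1))d/(2\tau)$, uniformly in $\tau$. All the mixing distributions involved lie in $\mathcal P_{M+1}$, so the risks of the posterior means of $f$ are bounded. Theorem 1(1) therefore applies and gives the lower bound for prediction. ∎

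### Proof of the Corollary

The upper bounds follow from Theorems 3 and 4 and from (4). For the lower bounds, apply Theorem 5 to the uniform distribution on $[-M/2,M/2]$. Its effective dimension is asymptotic to $\log n/\log\log n$ by Example 1, and $\mathcal N\subset\mathcal P_M$ for large $n$. ∎

## Appendix B. Reduction to the quadratic problem

We prove Lemma 3. Put $\varepsilon=\ell^2/\sqrt n$ and $\mathcal U=\{G:H(f_G,f^\circ)\le\varepsilon\}$. Write $\mathcal L(G)=\prod_if_G(x_i)/f^\circ(x_i)$.

We have $\mathrm{He}_j(x)=\mathrm E(x+\mathrm iY)^j$ for a standard normal $Y$, so $|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j$. Consequently, for $j=o(\ell)$,
$$\frac{|\mathrm{He}_j(x)|+|x|^j}{\sqrt{j!}}\le e^{o(\ell+x^2)},\qquad\frac{f^\circ(x)}{\varphi(x)}=e^{O(1+|x|)}.\tag{29}$$
Fourier inversion also gives $\sup|\varphi^{(j)}|\le\sqrt{j!}$.

*Step 1. A lower bound for $f_G$ and the choice of $K$.* Let $K'\sim4\ell/\log\ell$ be even, so that $M^{K'}/\sqrt{K'!}=n^{-2+o(1)}$. For $G\in\mathcal U$, put
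$$\mu_j=\int u^je^{-u^2/2}\,d(G-G^\circ).$$
The Fourier transform of $f_G-f^\circ$ at $x$ is bounded by $2\min(\varepsilon,e^{-x^2/2})$. Parseval's identity and (29) give
$$|\mu_j|\le\int|\mathrm{He}_j(x)|\min(\varepsilon,e^{-x^2/2})\,dx\le\varepsilon n^{o(1)}\sqrt{j!}\qquad(j\le K').$$
For $\rho\ge\sqrt{K'}$ and $j<K'$, it follows that
$$\int_{|u|>\rho}|u|^je^{-u^2/2}\,dG\le\rho^{j-K'}(M^{K'}+|\mu_{K'}|)\le\varepsilon n^{o(1)}\sqrt{j!}.$$

Because $K'$ is even, $e^{ux}\ge\sum_{j<K'}(ux)^j/j!$. For $|u|\le M$ and $x\in I$, the two sides differ by at most $n^{-1}$. Integrate the inequality against $e^{-u^2/2}G(du)$ over $|u|\le\rho$, and use the last two displays and (29). We obtain
$$\int_{|u|\le\rho}\varphi(x-u)\,G(du)\ge(1-\varepsilon n^\eta)f^\circ(x)\qquad(x\in I,\ G\in\mathcal U),\tag{30}$$
where $\eta=\eta_n\to0$ does not depend on $\rho$.

We may assume that $\eta\ge1/\log\ell$. Now choose
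$$\rho^2=\ell\sqrt\eta,\qquad K=2\lceil100\,\ell/\log(1/\eta)\rceil.$$
Then $\rho\ge\max(\sqrt{K'},\ell^{1/3})$ and $K=o(\ell)$. Moreover,
$$\rho^K/\sqrt{K!}\le(e\rho^2/K)^{K/2}\le\eta^{K/8}\le n^{-25}.$$

*Step 2. Proof of (a).* By (8) and (29), every $v\in\mathcal H$ satisfies $|v(x)|\le e^{o(\ell+x^2)}\|v\|$. This gives the two bounds for unit vectors. Taylor's formula in $u$ gives
$$\Bigl|f_G-\varphi\sum_{j\le K}\frac{m_j(G)\mathrm{He}_j}{j!}\Bigr|\le\frac{2m_K(G)}{\sqrt{K!}}.$$
Since $f^\circ\ge n^{-9}$ on $I$, the expansion of $f_G/f^\circ$ follows. Integrating it and using $\int g_Gf^\circ=0$ gives the bound on $\int_{I^c}f_G$. The formula for $H^2$ follows by expanding the square root.

Finally, suppose that $G\in\mathcal U$ satisfies the moment bound but $\|g_G\|>\ell^3$. Some convex combination $G'$ of $G$ and $G^\circ$ then has $\|g_{G'}\|=\ell^3$. It belongs to $\mathcal G\cap\mathcal U$, which contradicts the formula for $H^2$.

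*Step 3. The posterior mass outside $\mathcal U$.* This is a standard covering argument; compare Ghosal and van der Vaart (2001) and Zhang (2009). The event $\Omega$ that all observations lie in $I$ has probability at least $1-n^{-6}$.

Consider those $G$ whose coefficients $a_i,b_i$, $i\le K$, are within $n^{-20}$ of the true ones. By (5), they have prior mass at least $e^{-CK\ell}\ge e^{-\ell^2}$. By (7), (8) and part (a), they belong to $\mathcal G$ and satisfy $\mathcal L(G)\ge1/2$ on $\Omega$.

On $I$, every $f_G$ is within $n^{-10}$ of its Taylor polynomial at zero of degree $\lceil C\ell\rceil$. The coefficients of this polynomial are bounded by one. Discretizing them gives a net of at most $e^{\ell^3}$ members $f$ of $\{f_G:G\notin\mathcal U\}$, with accuracy $n^{-9}$ in the supremum norm on $I$. Each member satisfies
$$\int_I\sqrt{(f+n^{-9})f^\circ}\le1-\varepsilon^2/2+n^{-4}.$$
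Hence
$$\mathrm E\Bigl[1_\Omega\sup_{G\notin\mathcal U}\mathcal L(G)^{1/2}\Bigr]\le2e^{\ell^3-\ell^4/2}.$$
A probability is at most its square root. The expected posterior mass of $\mathcal U^c$ is therefore at most $2n^{-6}$.

*Step 4. Distant atoms.* Write $G=(1-B)G_{\rm in}+BG_{\rm out}$, where $B=G(|u|>\rho)$ and $G_{\rm in}$ is supported on $[-\rho,\rho]$. Under the prior, $G_{\rm in}$ is independent of $(B,G_{\rm out})$, and $B$ has a beta distribution with first parameter $\alpha(|u|>\rho)\le Ce^{-c\rho^2}$. Thus $B>e^{-\ell^2}$ with prior probability at most $C\ell^2e^{-c\rho^2}$.

Let $\mathcal O=\{\int_{|u|>\rho}u^K\,dG>1\}$. The integral is at most $\sqrt{B\,m_{2K}(G)}$, and $m_{2K}(G)$ has prior mean at most $(CK)^K$. Hence $\mathcal O$ has prior probability at most $\ell^{-10}$. By part (a), $\mathcal U\setminus\mathcal O\subset\mathcal G$.

Let $G\in\mathcal U$ and put $p=\int_\rho^\infty f^\circ$. By (30),
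$$\tfrac12G(u>\rho)\le(\sqrt p+\varepsilon)^2-(1-\varepsilon n^\eta)(p-n^{-7}).$$
The negative half-line is treated in the same way. Therefore
$$B\le B_0:=C\varepsilon n^\eta e^{-\rho^2/5}+C\varepsilon^2,\qquad nB_0\,\varepsilon n^\eta\to0.$$

On $\Omega$, (30) also gives $\mathcal L(G)\le\mathcal L(G_{\rm in})\,Y$, where
$$Y=1\{B\le B_0\}\prod_i\Bigl\{1-B+\frac{Bf_{G_{\rm out}}(x_i)}{(1-\varepsilon n^\eta)f^\circ(x_i)}\Bigr\}.$$
The variable $Y$ does not depend on $G_{\rm in}$. For fixed $(B,G_{\rm out})$, its sampling expectation is at most $\exp(2nB_0\varepsilon n^\eta)\le2$.

For every $G$ we have $\mathcal L(G)\ge(1-B)^n\mathcal L(G_{\rm in})$, and the prior mean of $(1-B)^n$ is at least $1/2$. By independence, the prior integral of $\mathcal L(G_{\rm in})$ cancels in the posterior ratio. The expected posterior mass of $\mathcal U\setminus\mathcal G$ is thus at most $4\ell^{-10}+n^{-6}$.

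*Step 5. Proof of (b).* Split the posterior over $\mathcal G$, $\mathcal U\setminus\mathcal G$ and the remaining set. Let $p_1,p_2,p_3$ be their posterior masses and $f_1,f_2,f_3$ the conditional mean densities. We have shown that $\mathrm Ep_2\le C\ell^{-10}$ and $\mathrm Ep_3\le2n^{-6}$. By (2), the event $p_3>n^{-3}$ contributes $o(1/n)$ to the risk, so we discard it.

Let $\hat g$ be the posterior mean of $g_G$ conditional on $\mathcal G$. For a density $f$, define the nonnegative convex functional
$$\mathcal D(f)=\int_If^\circ\Phi(f/f^\circ)+\int_{I^c}f=\int_{I^c}f^\circ+\int_If^\circ\log(f^\circ/f).$$
By (2), $D(f^\circ,\hat f_n)=\mathcal D(\hat f_n)+O(n^{-7})$. By part (a), $n\mathcal D(f_1)=\|\hat g\|^2/2+o(1)$.

Since $\mathcal U$ is convex, $H(f_2,f^\circ)\le\varepsilon$. By (30), $f_2\ge f^\circ/2$ on $I$. These two facts give $\mathcal D(f_2)\le C\varepsilon^2$. Dropping $p_3f_3$ inside the logarithm and using convexity, we obtain
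$$n\mathcal D(\hat f_n)\le\tfrac12\|\hat g\|^2+C\ell^4p_2+o(1).$$

For the reverse bound, apply the inequality $\Phi(r)\ge ur+\log(1-u)$ with $u=\hat g/\sqrt n$ on $I$. By part (a),
$$\mathcal D(\hat f_n)\ge\int_I(\hat f_n-f^\circ)u-\frac{\|\hat g\|^2}{2n}-o(1/n),\qquad\int_I(f_1-f^\circ)u=\frac{\|\hat g\|^2}n+o(1/n).$$
Also,
$$\Bigl|\int_I(f_2-f^\circ)u\Bigr|\le2\varepsilon\|\hat g\|/\sqrt n+\varepsilon^2\sup_I|u|\le3\ell^5/n.$$
Thus $n\mathcal D(\hat f_n)\ge\frac12\|\hat g\|^2-C\ell^6p_2-o(1)$. Taking expectations in both bounds gives
$$n\,r_n(G^\circ)=\tfrac12\mathrm E\|\hat g\|^2+o(1).$$

It remains to replace $\hat g$ by $g^*$. By part (a) and Chebyshev's inequality, outside an event of probability $O(n^{-1/5})$, all observations lie in $I$ and the empirical Gram matrix of an orthonormal basis of $\mathcal H$ is within $n^{-1/4}$ of the identity. Taylor's formula then gives
$$\log\mathcal L(G)=\langle Z,g_G\rangle-\tfrac12\|g_G\|^2+O(n^{-1/5})$$
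uniformly on $\mathcal G$. Hence $\|\hat g-g^*\|=O(\ell^3n^{-1/5})$ outside that event. Both vectors always have norm at most $\ell^3$, so $\mathrm E\|\hat g\|^2=\mathrm E\|g^*\|^2+o(1)$. ∎
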